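# How Long Is a Less Greedy Search?

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Equivalence Search (GES) first inserts edges and then deletes them, so it makes at most $p(p-1)$ moves on $p$ variables. Less Greedy Equivalence Search (LGES) interleaves its operators. It remains correct in the sample limit, but the bound on moves is lost. We ask what replaces it. We show that LGES can make $2^{\Omega(p)}$ moves from the empty graph, in the sample limit, on Gaussian distributions faithful to DAGs of bounded degree. There are two independent causes: choosing the highest-scoring insertion, and turning edges before inserting. The second persists even when the true DAG is supplied as prior knowledge. We then show that removing both causes suffices. If turns are postponed and insertions proceed in rounds, the search finds the true equivalence class in fewer than $2p^3$ moves. This holds for every faithful distribution, initial class, prior knowledge and order of deletions. The proof uses a new measure of progress: the length of the shortest walk in the true DAG that contradicts the current class.

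## 1 Introduction

Score-based causal discovery looks for the Markov equivalence class (MEC) that best fits the data. Its standard algorithm, GES [3], has two guarantees. It returns the true MEC in the sample limit. It also gets there in at most $p(p-1)$ moves, since each of its two phases changes each adjacency at most once.

Recent variants give up the phases. XGES [14] applies deletions and edge turns as soon as they improve the score. Ejaz and Bareinboim [7] prove that score-increasing operators may be applied in any order. Their algorithm, LGES, combines the XGES schedule with filters on insertions and with priorities taken from prior knowledge. Both methods are faster than GES in experiments. However, an edge can now be inserted, deleted and inserted again, and neither correctness proof bounds how often this happens.

In this paper, we ask how many moves such a search makes *under the assumptions that make it correct*. Hardness results for local search do not answer this. In the sample limit there are no false local optima, and every state has an improving path of length at most $p(p-1)$ to the truth. As with the simplex method [10], a long run can only be the fault of the rule that selects moves.

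Our contributions are as follows.

1. **Greedy insertion can be exponential.** Even without turns, LGES can make $2^{\Omega(p)}$ insertions when the true DAG has maximum degree six (Thm. 1).
2. **Insertion in rounds is polynomial.** Any interleaving of insertions and deletions needs at most $2p-3$ rounds, where a round is a period in which no pair is neglected (Thm. 2). This gives a variant of LGES that still deletes first and makes fewer than $2p^3$ moves (Cor. 1).
3. **Early turns can be exponential.** LGES as published, and XGES, can make $2^{\Omega(p)}$ turns on a well-conditioned model of bounded degree. Neither rounds nor perfect prior knowledge prevent this (Thm. 3).

The worst-case numbers of moves for searches that delete first are therefore:

| | Turns before insertions | Turns last or disabled |
|---|---|---|
| Highest-scoring insertion | $2^{\Omega(p)}$ | $2^{\Omega(p)}$ |
| Insertion in rounds | $2^{\Omega(p)}$ | $<2p^3$ |

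Related work is discussed in Appendix A and limitations in Appendix B. All proofs are in Appendix C.

## 2 Background

**Notation.** There are $p\ge2$ variables, and bold letters denote sets of variables. The distribution $P$ is Markov and faithful to a DAG $\mathcal G^*$ with MEC $\mathcal E^*$. We write $\mathbf{Pa}^{\mathcal G}_Y$ and $\mathbf{Nd}^{\mathcal G}_Y$ for parents and non-descendants. A *separator* of $X,Y$ in an MEC is a set that $d$-separates them in its DAGs.

**Operators [3, 8].** An Insert, Delete or Turn operator picks a DAG in the current MEC and adds, removes or reverses one edge. The result must be a DAG in a different MEC. A *move* is one application of an operator.

**The sample limit.** We use a decomposable, consistent, score-equivalent score. With probability tending to one, $\mathcal E^*$ is its unique maximizer and the following holds for all DAGs [3].

> **(L1)** Adding $X\to Y$ to $\mathcal G$ raises the score if $X$ and $Y$ are dependent given $\mathbf{Pa}^{\mathcal G}_Y$, and lowers it otherwise.

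Our lower bounds use the Gaussian BIC. Let $I$ denote mutual information and put $\Phi(\mathcal G)=\sum_Y I(Y;\mathbf{Pa}^{\mathcal G}_Y)$. Differences of BIC per sample converge to differences of $\Phi$. So the following also holds with probability tending to one.

> **(L2)** If $\Phi(\mathcal G)>\Phi(\mathcal G')$, then $\mathcal G$ scores higher than $\mathcal G'$.

"In the sample limit" means on these events. The *gain* of a move is its change in $\Phi$. Adding $X\to Y$ to $\mathcal G$ has gain $I(X;Y\mid\mathbf{Pa}^{\mathcal G}_Y)$.

**Less Greedy Equivalence Search [7].** LGES repeats three steps:

1. Apply the best score-increasing deletion until none remains.
2. Apply the best score-increasing turn until none remains.
3. Apply the best score-increasing insertion that its *insertion strategy* retains.

Prior knowledge sorts the candidate pairs into priority groups, with required edges first. Step 3 uses the first group that yields an insertion.

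The strategies are SafeInsert and ConservativeInsert. Retaining every insertion corresponds to XGES-0 [14], which also rechecks deletions after each turn; this recheck never matters below. We use only one property, shared by all three choices. Let $\mathcal G$ be the DAG of the current MEC that the strategy inspects.

> **(F)** If $X\in\mathbf{Nd}^{\mathcal G}_Y$ and every valid insertion of $X\to Y$ raises the score, then all these insertions are retained.

We call the turns of LGES *early*. Turns are *late* if they are applied only when no deletion or insertion is found.

## 3 Interleaving insertions and deletions

### 3.1 Greedy insertion can count in binary

**Example 1.** Consider variables $C_0,\dots,C_k$. For $j=1,\dots,k$, *level* $j$ joins two of them by the paths

$$C_j\to B_j\to C_{j-1},\qquad C_j\to U_j\leftarrow C_{j-1}.$$

Conditioning on $B_j$ blocks level $j$. Conditioning also on the collider $U_j$ unblocks it.

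Let $Y$ be a child of $C_k$, and suppose the search selects parents for $Y$. It always inserts the first dependent variable in the list $B_1,U_1,B_2,U_2,\dots$. Inserting $B_j$ makes all parents from lower levels redundant, so they are deleted. Inserting $U_j$ makes them relevant again. The parent set passes through

$$\emptyset,\quad B_1U_1,\quad B_2U_2,\quad B_1U_1B_2U_2,\quad B_3U_3,\quad\dots$$

and so counts to $2^k-1$. $\square$

LGES does not follow a fixed list. It ranks insertions by score, over all pairs and both directions, and here it would simply join $C_k$ to $Y$. We therefore replace each variable by two: a very noisy copy, and the noise itself. Together they reveal the variable, but separately they say almost nothing. The noise levels then dictate the order of insertion.

**Theorem 1 (Exponentially many insertions).** For every $k\ge1$ there is a Gaussian distribution on $6k+5$ variables, faithful to a DAG of maximum degree at most six, with the following property. Run LGES from the empty graph, without prior knowledge, with any strategy satisfying (F), and with turns late or disabled. In the sample limit it makes at least $4(2^k-1)$ insertions.

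### 3.2 A measure of progress

To bound a run, we need a quantity that takes few values and that deletions cannot undo. The difficulty is that a deletion may reorient the CPDAG, which changes the conditioning sets of later tests.

A *walk* in $\mathcal G^*$ has distinct endpoints but may repeat vertices and edges. It is *open* given a set $\mathbf S$ that excludes its endpoints if every collider occurrence lies in $\mathbf S$ and every other interior occurrence lies outside $\mathbf S$.

**Definition 1 (Depth).** A walk in $\mathcal G^*$ *violates* an MEC $\mathcal E$ if it is open given some separator of its endpoints in $\mathcal E$. The *depth* of $\mathcal E$ is the least number of edges in a violating walk, or $\infty$ if there is none.

The depth is infinite exactly when $P$ is Markov to $\mathcal E$. For instance, if $\mathcal G^*$ is $X\to Z\to Y$, then the empty graph has depth 1 and $X\to Z\leftarrow Y$ has depth 2.

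**Proposition 1 (Shortest violations).** A shortest violating walk has at most $2p-3$ edges. It is open given *every* separator of its endpoints in $\mathcal E$.

So a shortest violation does not depend on the conditioning set used to detect it. This makes it stable under deletions.

**Proposition 2 (Monotonicity).** In the sample limit, a score-increasing insertion or deletion never lowers the depth. If the depth is finite and unchanged, then every shortest violating walk after the move was also one before it.

**Definition 2 (Rounds).** A non-adjacent pair is *pending* if every valid insertion between its members, in either direction, raises the score. A *round* is a consecutive sequence of states such that no pair is pending in all of them.

By Prop. 1, the endpoints of a shortest violating walk are pending. By (F), some insertion between them is retained. In particular, ConservativeInsert cannot stall at finite depth, so our results cover it without the extra assumption made in [7].

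**Theorem 2 (Few rounds suffice).** Consider any sequence of score-increasing insertions and deletions, starting from any MEC. In the sample limit, $P$ is Markov to the current MEC after $2p-3$ successive rounds, and no insertion occurs afterwards.

### 3.3 The round-based algorithm

The search cannot observe the depth, but it can enforce rounds by remembering which pairs it has inserted.

**Algorithm 1: Round-based LGES.** Start from any MEC with $\mathit{Used}=\emptyset$, and repeat:

1. Apply score-increasing deletions, in any order, until none remains.
2. Run the insertion step of LGES with the pairs in $\mathit{Used}$ excluded.
   - If it finds an insertion between $X$ and $Y$, apply it and add $\{X,Y\}$ to $\mathit{Used}$.
   - Otherwise, if $\mathit{Used}\ne\emptyset$, empty $\mathit{Used}$.
   - Otherwise, apply a score-increasing turn, or stop if there is none.

Algorithm 1 agrees with late-turning LGES until the latter inserts some pair for a second time.

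**Corollary 1 (Cubic bound).** Take any initial MEC, any prior knowledge and any strategy satisfying (F). In the sample limit, Algorithm 1 returns $\mathcal E^*$ after fewer than $2p^3$ moves.

Randomization can replace the memory.

**Corollary 2 (Random insertion).** Suppose that turns are late, and that each insertion is made on a pair drawn uniformly from those with a retained score-increasing insertion. In the sample limit, the expected number of moves is $O(p^3\log p)$, however score-increasing deletions are interleaved.

## 4 Interleaving turns

Algorithm 1 also postpones turns. We now show that this second change is needed.

We construct a distribution whose strongest correlations form a tree, so the search inserts the tree edges first. Each internal vertex runs a small cyclic program, whose state is its parent set. Each time the edge above it changes, it turns the edge below it twice. The weaker correlations are tuned so that every step of this process improves the score.

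**Theorem 3 (Exponentially many turns).** For every $k\ge2$ there is a Gaussian distribution on $10k+1$ variables, faithful to a DAG $\mathcal G^*$ of maximum degree at most 31, whose covariance has all eigenvalues in $[1/2,2]$ and for which the following holds. In the sample limit, LGES run from the empty graph with any strategy satisfying (F) makes at least $10(2^k-k-1)$ turns. This is true

- (a) without prior knowledge, and also when the required edges are exactly the directed edges of $\mathcal G^*$;
- (b) with the usual insertion step, and also with the round-based one.

The theorem extends to LGES+ and XGES, which begin by running LGES and XGES-0.

**Remark 1.** Part (a) shows a cost of using knowledge only to set priorities. Initialized at $\mathcal G^*$, the search makes no moves. Guided by $\mathcal G^*$, it makes exponentially many.

## 5 Conclusions

The order of score-increasing operators does not affect the limiting output of an equivalence search, but it can change the length of the search exponentially. Deleting early is compatible with a polynomial bound. What must be avoided is turning edges early and neglecting a pending pair. Algorithm 1 avoids both, and keeps the filters and priorities of LGES.

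## References

[1] R. Bellman. On a routing problem. *Quart. Appl. Math.* 16, 1958.

[2] G. Borboudakis and I. Tsamardinos. Forward-backward selection with early dropping. *JMLR* 20, 2019.

[3] D. M. Chickering. Optimal structure identification with greedy search. *JMLR* 3, 2002.

[4] D. M. Chickering and C. Meek. Selective greedy equivalence search. *UAI*, 2015.

[5] W. H. Cunningham. Theoretical properties of the network simplex method. *Math. Oper. Res.* 4, 1979.

[6] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM* 19, 1972.

[7] A. Ejaz and E. Bareinboim. Less greedy equivalence search. *NeurIPS*, 2025. arXiv:2506.22331.

[8] A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13, 2012.

[9] A. Kaznatcheev and M. van Marle. Exponential steepest ascent from valued constraint graphs of pathwidth four. arXiv:2405.12906.

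[10] V. Klee and G. J. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.

[11] S. L. Lauritzen. *Graphical Models*. Oxford, 1996.

[12] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

[13] P. Nandy, A. Hauser and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Ann. Statist.* 46, 2018.

[14] A. Nazaret and D. Blei. Extremely greedy equivalence search. *UAI*, 2024.

[15] J. D. Nielsen, T. Kočka and J. M. Peña. On local optima in learning Bayesian networks. *UAI*, 2003.

[16] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[17] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20, 1991.

[18] R. D. Shachter. Bayes-Ball: the rational pastime. *UAI*, 1998.

[19] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

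[20] Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.* 51, 2023.

## A Background and related works

### A.1 Previous results

We use the following standard facts.

- **(R1)** Two vertices are $d$-connected given $\mathbf S$ if and only if some walk between them is open given $\mathbf S$ [18].
- **(R2)** $\mathbf S$ $d$-separates $X,Y$ if and only if it separates them in the moral graph of the smallest ancestral set containing $\mathbf S\cup\{X,Y\}$ [11].
- **(R3)** If both $\mathbf S$ and $\mathbf S\cup\{Z\}$ $d$-separate $X,Y$, where $Z\notin\mathbf S$, then $\mathbf S$ $d$-separates $Z$ from $X$ or from $Y$. This is weak transitivity [16].
- **(R4)** Markov equivalent DAGs have the same skeleton and v-structures. They are joined by reversals of covered edges, that is, edges $X\to Y$ with $\mathbf{Pa}_Y=\mathbf{Pa}_X\cup\{X\}$ (see [3]).
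- **(R5)** In the sample limit, if $P$ is Markov to $\mathcal E$ and no deletion raises the score, then $\mathcal E=\mathcal E^*$ [3].
- **(R6)** The unfaithful parameters of a linear Gaussian DAG model lie in a proper algebraic subset [19].

### A.2 Related works

**Equivalence search.** Correctness of interleaved searches is proved in [7, 14, 15], and [15] introduces randomized move selection. Selective GES [4] reduces the cost of finding a deletion while keeping the two phases. Zhou and Chang [20] construct short improving paths in a degree-restricted space with additional swap moves. Nandy et al. [13] locate an improving insertion of a restricted type in any DAG that is not an independence map. We know of no earlier superpolynomial lower bound on moves in the faithful sample limit. Nor do we know of a polynomial upper bound that allows arbitrary interleaved deletions.

**Upper bounds.** Measuring progress by a shortest obstruction, and advancing it once per round, are ideas from network algorithms [1, 5, 6]. The closest statistical precedent is [2], where repeated forward passes recover the Markov blanket of one target. There, deletions come at the end and nothing is reoriented. Props. 1 and 2 make this kind of argument work on equivalence classes.

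**Lower bounds.** Exponential ascents are well known for weighted constraint problems [9, 12, 17]. Doubling weights along a chain, encoding states by one or two active bits, and making steepest ascent follow a prescribed order all appear in [9]. Our constructions use these ideas. The new task is to realize them with the likelihood of one faithful distribution, starting from the empty graph.

## B Limitations

We count moves. Finding one move can still take exponential time when the CPDAG has large undirected cliques.

The lower bounds rely on exponentially small differences in gain, and the models of Thm. 1 are ill-conditioned. We make no claim for sample sizes polynomial in $p$, so there is no conflict with the speed-ups measured in [7, 14]. We have not evaluated Algorithm 1 empirically.

Property (F) concerns ordered pairs, as in the pseudocode of [7]. A stricter filter could discard $X\to Y$ because an insertion of $Y\to X$ lowers the score. The proofs of Thms. 2 and 3 and of both corollaries cover that filter, but the proof of Thm. 1 does not. We also do not know whether the cubic bound is tight.

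## C Proofs

We prove the upper bounds first, since the proof of Thm. 1 uses Prop. 1.

### C.1 Depth and rounds

**Proof of Proposition 1.** Let $\omega$ be a shortest violating walk. Let $X,Y$ be its endpoints, and let it be open given the separator $\mathbf S$.

*Length.* Neither endpoint occurs in the interior, since cutting there would give a shorter violating walk. Suppose $\omega$ arrives at some vertex twice with the same edge mark, arrowhead or tail. Remove the part between the two arrivals. The merged occurrence has the collider status of the second one, so the shorter walk is still open, a contradiction. Hence there are at most $2(p-2)$ interior occurrences and at most $2p-3$ edges.

*Changing one vertex.* Let $\mathbf S'$ be a separator of $X,Y$ in $\mathcal E$ that differs from $\mathbf S$ in a single vertex $Z$. Put $\mathbf S_0=\mathbf S\setminus\{Z\}$.

Suppose $Z$ lies on $\omega$. The segment from $X$ to the first occurrence of $Z$ is open given $\mathbf S_0$, and so is the segment from the last occurrence of $Z$ to $Y$. Both are shorter than $\omega$, so neither violates $\mathcal E$. Thus $\mathbf S_0$ separates $Z$ from neither $X$ nor $Y$ in $\mathcal E$. This contradicts (R3). So $Z$ is not on $\omega$, and $\omega$ is open given $\mathbf S'$.

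*Connecting all separators.* It remains to join any two separators by single-vertex changes through separators. Fix $\mathcal G\in\mathcal E$ and a separator $\mathbf S$.

First add the remaining ancestors of $\mathbf S\cup\{X,Y\}$, other than $X$ and $Y$, one at a time. The moral graph in (R2) does not change, so each set is a separator. The current set together with $X,Y$ is now ancestral and contains no common child of $X,Y$.

Next remove the vertices that are not ancestors of $\{X,Y\}$, in reverse topological order. Both properties persist, so each set is a separator by (R2). The final set does not depend on $\mathbf S$. $\square$

**Proof of Proposition 2.** Let $\mathcal G^-$ be $\mathcal G$ without the edge $X\to Y$. Every separation of $\mathcal G$ holds in $\mathcal G^-$. So every walk violating $\mathcal G$ also violates $\mathcal G^-$. This proves both claims for insertions.

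Now suppose that deleting the edge raises the score. By (L1) and faithfulness, $\mathbf{Pa}^{\mathcal G^-}_Y$ separates $X,Y$ in $\mathcal G^*$. It also separates them in $\mathcal G^-$. By Prop. 1, a shortest walk $\omega$ violating $\mathcal G^-$ therefore cannot have endpoints $\{X,Y\}$.

So the endpoints of $\omega$ are non-adjacent in $\mathcal G$ and have a separator there. That set is also a separator in $\mathcal G^-$, so $\omega$ is open given it, by Prop. 1. Hence $\omega$ violates $\mathcal G$. The two classes thus have the same depth and the same shortest violating walks. $\square$

**Proof of Theorem 2.** Let $X,Y$ be the endpoints of a shortest violating walk. If $X\to Y$ can be added to $\mathcal G\in\mathcal E$, then $\mathbf{Pa}^{\mathcal G}_Y$ is a separator. By Prop. 1, (R1), faithfulness and (L1), the insertion raises the score. The other direction is symmetric, so the pair is pending.

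Suppose a round starts and ends at the same finite depth. By Prop. 2, a shortest violating walk of its last state is a shortest violating walk of all its states. Its endpoints are then pending throughout, a contradiction.

Hence each round that starts at finite depth raises the depth. The depth starts at 1 or more, and a finite depth is at most $2p-3$. After $2p-3$ rounds it is infinite, and it stays so by Prop. 2. Then $P$ is Markov to the current class, and by (L1) no insertion raises the score. $\square$

**Proof of Corollary 1.** In the DAG inspected by the strategy, one member of a pending pair is a non-descendant of the other. By (F), step 2 therefore finds an insertion whenever some pending pair is unused. Priorities do not affect this, since every pair belongs to a priority group.

It follows that the algorithm neither turns nor stops at finite depth. At infinite depth, step 1 ends at $\mathcal E^*$ by Prop. 2 and (R5). No operator improves on $\mathcal E^*$, so no turn is ever made.

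Split the run at the times when $\mathit{Used}$ is emptied. In each piece, every pair either is inserted or is not pending at the end. So each piece is a round, and it has at most $m=\binom p2$ insertions. By Thm. 2 there are at most $(2p-3)m$ insertions in total. The initial class has at most $m$ edges, so there are at most $(2p-2)m$ deletions. The sum is less than $2p^3$. $\square$

**Proof of Corollary 2.** As above, no turn is made. Let $r$ be the number of pairs that are endpoints of shortest violating walks. While the depth is constant, $r$ does not increase. Each insertion selects one of these pairs with probability at least $r/m$, and doing so lowers $r$ or raises the depth. The expected number of insertions at each depth is thus at most $\sum_{r=1}^m m/r=O(p^2\log p)$. There are at most $2p-3$ finite depths, and deletions exceed insertions by at most $m$. $\square$

### C.2 Proof of Theorem 1

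**The DAG.** Let $\mathcal D$ be the DAG of Example 1 on the variables $C_j,B_j,U_j$. Replace each variable $Z$ of $\mathcal D$ by a *box* $\{Z',Z''\}$, and add vertices $R,A,Y$. The DAG $\mathcal G^*$ has the following edges:

- $Z''\to Z'$ for each $Z$;
- $X'\to Z'$ and $X''\to Z'$ for each edge $X\to Z$ of $\mathcal D$;
- edges into $A$ from $R,C_k',C_k''$;
- edges into $Y$ from $A,C_k',C_k''$.

It has $6k+5$ vertices and maximum degree at most six. Let $\mathbf W$ be the set of all vertices except $Y$.

**Reference parameters.** Fix a linear Gaussian model faithful to $\mathcal D$ with $\operatorname{Var}C_k=1$. List its variables as $B_1,U_1,\dots,B_k,U_k,C_0,\dots,C_k$. For the $i$-th variable $Z$, let $Z''$ be independent Gaussian noise of variance $M^i$, and put $Z'=Z+Z''$. Since $X=X'-X''$ for each parent $X$, these variables obey linear equations on $\mathcal G^*$. With $R,\xi_A,\xi_Y$ independent standard normals, set

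$$A=R+\xi_A,\qquad L=2A+C_k'-C_k'',\qquad Y=\varepsilon L+\xi_Y.$$

For $X\in\mathbf W$ and $\mathbf S\subseteq\mathbf W\setminus\{X\}$, define $\Gamma(X\mid\mathbf S)=\operatorname{Var}(L\mid\mathbf S)-\operatorname{Var}(L\mid\mathbf S,X)$. Then

$$I(X;Y\mid\mathbf S)=\tfrac12\varepsilon^2\,\Gamma(X\mid\mathbf S)+O(\varepsilon^4).\tag{1}$$

**Lemma 1.** The following holds for all large $M$. Let $\mathbf Z\subseteq\{B_j,U_j:1\le j\le k\}$, and let $\mathbf S$ consist of $A$ and the boxes of $\mathbf Z$. Suppose some $B_j$ or $U_j$ outside $\mathbf Z$ is $d$-connected to $C_k$ given $\mathbf Z$ in $\mathcal D$, and let $Z$ be the first such variable in the list. Then $Z'$ uniquely maximizes $\Gamma(\cdot\mid\mathbf S)$, and $Z''$ uniquely maximizes $\Gamma(\cdot\mid\mathbf S,Z')$. Both maxima are positive.

*Proof.* The pair $(A,R)$ is independent of the boxes, so $R$ has value zero in both comparisons. If $X\notin\mathbf Z$ is $i$-th in the list, then

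$$\Gamma(X''\mid\mathbf S)=0,\qquad \Gamma(X'\mid\mathbf S)=\frac{\operatorname{Cov}(C_k,X\mid\mathbf Z)^2}{\operatorname{Var}(X\mid\mathbf Z)+M^i}.$$

The numerator vanishes for $X$ before $Z$ and is positive for $X=Z$. Later variables have values of smaller order in $M$. This proves the first claim.

As $M\to\infty$, $\Gamma(Z''\mid\mathbf S,Z')$ tends to $\operatorname{Cov}(C_k,Z\mid\mathbf Z)^2/\operatorname{Var}(Z\mid\mathbf Z)>0$. For $X\ne Z$ we have $\Gamma(X''\mid\mathbf S,Z')=0$, and Cauchy–Schwarz gives $\Gamma(X'\mid\mathbf S,Z')\le\operatorname{Var}(X)/M$. $\square$

We also have

$$\Gamma(A\mid\emptyset)=8,\qquad \Gamma(A\mid R,C_k',C_k'')=\Gamma(R\mid\emptyset)=4,\qquad \Gamma(X\mid\mathbf S)\le1,\tag{2}$$

where the last bound applies when $X$ and $\mathbf S$ lie in the boxes.

Fix $M$ as in Lemma 1. By (R6), we can perturb the parameters of $\mathbf W$ and the coefficients of $L$ so that the model is faithful to $\mathcal G^*$ at $\varepsilon=1$. Take the perturbation small enough to preserve the strict comparisons in Lemma 1 and (2). Covariance minors are polynomials in $\varepsilon$, so faithfulness fails for only finitely many $\varepsilon$. Choose a small $\varepsilon>0$ outside this set. By (1), the strict comparisons carry over to gains.

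**The search first learns $\mathbf W$.** The marginal on $\mathbf W$ is faithful to the induced subgraph $\mathcal G^*[\mathbf W]$ and does not depend on $\varepsilon$. Take $\varepsilon$ so small that $I(Y;\mathbf W)$ is less than every positive conditional mutual information within $\mathbf W$.

Suppose $Y$ is isolated and the class on $\mathbf W$ has finite depth. Then some pair in $\mathbf W$ is pending, and its retained insertions beat all insertions involving $Y$. The search therefore reaches an insertion step at which $Y$ is isolated and the depth on $\mathbf W$ is infinite. Deletions have just been exhausted, so by (R5) the class on $\mathbf W$ is that of $\mathcal G^*[\mathbf W]$.

Every edge of $\mathcal G^*[\mathbf W]$ except $C_k''\to C_k'$ lies in a v-structure. So only this edge can be reversed within the class. By (2), the next insertion is $A\to Y$.

**Only the parents of $Y$ change.** Consider $\mathcal G^*[\mathbf W]$ together with edges into $Y$ from a set $\mathbf S$. Assume that $\mathbf S$ consists of $A$ and some vertices in the boxes of the $B_j$ and $U_j$.

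The edge $A\to Y$ is compelled, since reversing it would create a v-structure with $R\to A$. Every other edge into $Y$ forms a v-structure with $A\to Y$. So $Y$ is a sink throughout the class, and we can exclude the following moves.

- Insertions and deletions within $\mathbf W$ lower the score, by (L1).
- An edge from $Y$ to $R$, $C_k'$ or $C_k''$ creates a cycle through $A$.
- Any other new edge $Y\to X$ lowers the score. Indeed, $X$ has its true parents and is not an ancestor of $Y$ in $\mathcal G^*$.

The remaining moves add or remove a parent of $Y$. By (F), every score-increasing addition is retained.

**Which parents are deleted.** Call level $i$ *shut* if $B_i',B_i''\in\mathbf S$ and $U_i'\notin\mathbf S$. If it is not shut, one of the following paths is open given $\mathbf S$:

$$C_i'\to B_i'\to C_{i-1}',\qquad C_i'\to B_i'\leftarrow B_i''\to C_{i-1}',\qquad C_i'\to U_i'\leftarrow C_{i-1}'.$$

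Each starts with an edge out of $C_i'$, so concatenating them creates no new collider.

Suppose no level above $i$ is shut, and let $Z\in\{B_i,U_i\}$. Starting from $Y\leftarrow C_k'$, we get an open path to $C_i'$. It extends by $C_i'\to Z'$, and further by $Z'\leftarrow Z''$ if $Z'\in\mathbf S$. So $Z'$ cannot be deleted, and neither can $Z''$ while $Z'\in\mathbf S$.

Suppose instead that level $j$ is shut. A path from a lower level to $Y$ must use an edge from $B_j'$ or $B_j''$ into $C_{j-1}'$, or pass through $U_j'$. In the first case it has a non-collider in $\mathbf S$. In the second it has a childless collider outside $\mathbf S$. So every parent from a lower level can be deleted, whichever others remain.

**Counting.** Suppose that each level has all or none of $B_i',B_i'',U_i',U_i''$ in $\mathbf S$, and let $j$ be the lowest empty level. By Lemma 1 and the preceding paragraphs, the search

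1. inserts $B_j'\to Y$ and then $B_j''\to Y$;
2. deletes exactly the parents from levels below $j$;
3. inserts $U_j'\to Y$ and then $U_j''\to Y$.

In step 3, Lemma 1 selects $U_j$ because the lower levels are now separated from $C_k$ in $\mathcal D$.

These steps increment a $k$-bit counter using four insertions. The counter starts at zero, so it is incremented $2^k-1$ times. An insertion is available at every insertion step up to that point, so no late turn intervenes. $\square$

### C.3 Proof of Theorem 3

**The tree.** Take a path $H_0,H_1,\dots,H_k$. Call $H_1,\dots,H_k$ *hubs*, and call the edge between $H_j$ and $H_{j+1}$ *link $j$*. Attach nine leaves to each hub: an *anchor* $A$ and *tokens* $T_0,\dots,T_7$. Give each tree edge a strength $c$, equal to 4 for anchors, 3 for $T_0$, 2 for other tokens and 1 for links.

The *pattern* of $H_j$ records which of its tree neighbors are currently its parents. It has bits $a,t_0,\dots,t_7$ for the leaves, $x$ for $H_{j+1}$ and $y$ for $H_{j-1}$. An absent edge has bit 0. If the skeleton of $\mathcal G$ lies in the tree, then

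$$\Phi(\mathcal G)=\sum_{X\to Y\in\mathcal G}I(X;Y)+\sum_{j=1}^k g_j(\mathbf{Pa}^{\mathcal G}_{H_j}),\qquad g_j(\mathbf S)=I(H_j;\mathbf S)-\sum_{e\in\mathbf S}I(H_j;e).\tag{3}$$

**The program.** Each token has requirements on $x$ and $y$, where a dash means no requirement.

| | $T_0$ | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $T_5$ | $T_6$ | $T_7$ |
|---|---|---|---|---|---|---|---|---|
| $x$ | – | 1 | 1 | 1 | – | 0 | 0 | 0 |
| $y$ | 0 | – | 1 | – | 0 | – | 1 | – |

A pattern is *legal* if $a=1$, it contains one token or two cyclically consecutive tokens, and their requirements hold. Any two consecutive tokens determine both $x$ and $y$. It follows that the legal patterns form an induced cycle of length 22 in the Boolean cube.

The *initial* pattern has $a=t_0=1$ and all other bits zero. From there, the forward direction around the cycle flips the bits

$$x,\ t_1,\ t_0,\ y,\ t_2,\ t_1,\ t_3,\ t_2,\ y,\ t_4,\ t_3,$$

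and then repeats this list with token indices increased by 4 modulo 8.

Let $s=\sum_it_i$. Let $v_i$ be the sum, over the requirements of $T_i$, of $a-b$ for a requirement $b=1$ and of $b$ for a requirement $b=0$. Define

$$Q=3\Big(as-\binom s2\Big)-\sum_{\{i,l\}\text{ not consecutive}}t_it_l-\sum_it_iv_i.$$

This is a linear combination of products of two distinct bits. When $a=1$, it equals 3 on legal patterns and is at most 2 otherwise. Setting $a=0$ in a legal pattern gives at most 2 if $s=1$, and at most 0 if $s=2$. So every flip from a legal pattern to an illegal one lowers $Q$ by at least 1.

**Lemma 2 (Exact tuning).** There are constants $\varepsilon_0,\eta_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $\varphi$ be a function on legal patterns with $|\varphi|\le\eta_0$. Then a hub $H$ and its eleven neighbors have a positive definite correlation matrix such that:

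1. $\operatorname{Corr}(H,e)=c_e\varepsilon$, and correlations between neighbors are $O(\varepsilon^2)$;
2. the function $g$ of (3) equals $\varepsilon^4(3+\varphi)$ on legal patterns;
3. $|g/\varepsilon^4-Q|\le1/8$ on all patterns.

*Proof.* For parameters $\theta=(\theta_{ef})$, give distinct neighbors $e,f$ the correlation

$$\rho_{ef}=\varepsilon^2\Big(\frac{c_ec_f}2-\frac{\theta_{ef}}{c_ec_f}\Big).$$

Their partial correlation given $H$ is then

$$\rho_{ef\mid H}=-\varepsilon^2\Big(\frac{c_ec_f}2+\frac{\theta_{ef}}{c_ec_f}\Big)+O(\varepsilon^4).$$

We have $g(\mathbf S)=\frac12\log\det\operatorname{Corr}(\mathbf S)-\frac12\log\det\operatorname{Corr}(\mathbf S\mid H)$. Expanding the determinants gives

$$g(\mathbf S)=\frac12\sum_{\{e,f\}\subseteq\mathbf S}\big(\rho_{ef\mid H}^2-\rho_{ef}^2\big)+O(\varepsilon^6)=\varepsilon^4\sum_{\{e,f\}\subseteq\mathbf S}\theta_{ef}+O(\varepsilon^6).$$

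Thus $g/\varepsilon^4$ extends analytically to $\varepsilon=0$, where it is linear in $\theta$. It equals $Q$ there for some $\theta=\theta^0$.

This linear map is onto the space of functions on legal patterns. Indeed, $t_it_{i+1}$ is the indicator of a two-token pattern. Modulo these indicators, $t_ia$ indicates the patterns whose only token is $T_i$. If there are two such patterns, they differ in a free bit $b$, and $t_ib$ distinguishes them.

The implicit function theorem now gives, for all small $\varepsilon$ and $\varphi$, a solution $\theta$ of condition 2 close to $\theta^0$. Condition 3 and positive definiteness follow by continuity. $\square$

Put $w_j=11(2^j-1)$. Define $\varphi_j$ to be zero at the initial pattern, with the following forward increments.

| Flip | Increment |
|---|---|
| $x$ | $-w_j$ |
| the token flip immediately after an $x$-flip | $2$ |
| any other token flip | $1$ |
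| $y$ | $w_{j-1}+1$ |

Each half of the cycle has total increment $-w_j+2+7+2(w_{j-1}+1)=0$. So $\varphi_j$ is well defined and $|\varphi_j|\le w_k$. Apply Lemma 2 at $H_j$ to $\eta\varphi_j$, where $\eta=\eta_0/w_k$. At $H_k$, discard the unused neighbor for $x$. We measure the gains of turns in units of $\eta\varepsilon^4$.

**The distribution.** Let block $j$ consist of $H_j$ and its tree neighbors. Block $j+1$ meets the union of the earlier blocks exactly in $\{H_j,H_{j+1}\}$, and blocks $j$ and $j+1$ give this pair the same correlation $\varepsilon$. Generate the rest of each new block from its conditional distribution given this pair. This yields a Gaussian distribution with the prescribed block marginals. Call its covariance $\Sigma$.

Make each block a clique. Orient the edges along the order $H_k,\dots,H_0$ followed by the anchors and tokens, and call the result $\mathcal G^*$. It has no v-structures, so the distribution is Markov to it. Its maximum degree is at most $3\cdot9+4=31$.

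The matrix $\Sigma^{-1}$ is the sum of the inverse block matrices minus the inverse overlap matrices, each padded with zeros [11]. Each variable lies in at most three blocks. Hence $\Sigma^{-1}=\mathrm{Id}+E$, where $E$ is supported on the blocks and $\|E\|=O(\varepsilon)$ uniformly in $k$. It follows that $\Sigma=\mathrm{Id}-E+O(\varepsilon^2)$ in operator norm.

So all correlations off the tree are $O(\varepsilon^2)$, and conditioning on any set changes a variance or covariance by $O(\varepsilon^2)$. For every $\mathbf S$, therefore,

$$I(X;Y\mid\mathbf S)=\begin{cases}\frac12c^2\varepsilon^2+O(\varepsilon^3)&\text{for a tree edge of strength }c,\\ O(\varepsilon^4)&\text{for any other pair.}\end{cases}\tag{4}$$

Fix a small constant $\varepsilon$, so that the eigenvalues of $\Sigma$ lie in $(1/2,2)$.

The analysis below uses only strict inequalities between values of $\Phi$ and allows arbitrary tie-breaking. It therefore also applies to all sufficiently small perturbations of $\Sigma$. By (R6), one of these is faithful to $\mathcal G^*$, and we take it as $P$.

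**Attaching the leaves.** By (4), tree edges are never deleted. They are inserted in decreasing order of strength, before any other edge. A missing tree edge joins different components, so by (F) it is retained in both directions.

The anchors are attached first. Next, each $T_0$ is attached as $A\to H_j\leftarrow T_0$, which beats the non-collider by $3\varepsilon^4$. Every hub now has the initial pattern.

The other tokens are attached as children of their hubs. Attaching one as a parent would give an illegal pattern or, for $T_7$, a backward step. No turn is improving during these stages, since the only forward flip from the initial pattern is that of $x$.

With prior knowledge $\mathcal G^*$, there is one difference. The edge $H_j\to T_0$ is inserted first, and the only improving turn then creates the collider. Every other insertion in this proof is in the direction of $\mathcal G^*$.

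**The turns.** In a forest, a covered edge runs from a vertex with no parent to a vertex with one parent. A hub with a legal pattern has at least two parents, and every tree edge meets a hub. So while all patterns are legal, the class is a single DAG by (R4).

A turn changes at most two patterns. If it makes either illegal, then (3) and Lemma 2 bound its gain by $(-1+4/8)\varepsilon^4<0$. All patterns therefore stay legal under improving turns.

Call a hub *fresh* if its pattern comes immediately after an $x$-flip in the cycle. We maintain the following invariant.

> If $H_j$ is fresh, then the next forward flip of $H_{j+1}$ is not a $y$-flip.

For $j\ge1$, turning link $j$ flips $y$ at $H_{j+1}$ and $x$ at $H_j$. If both new patterns are legal, there are three cases.

- If the step is backward at $H_{j+1}$, the gain is at most $-(w_j+1)+w_j=-1$.
- If it is forward at $H_{j+1}$ and backward at $H_j$, then $H_j$ is fresh. The invariant excludes this.
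- If it is forward at both hubs, the gain is $1$.

A legal turn of link 0 has gain $1$ forward and $-1$ backward. So the improving turns are exactly those that move every affected hub forward. They have gain 1, except for the token flip of a fresh hub, which has gain 2.

The invariant is preserved. When a turn makes $H_j$ fresh, $H_{j+1}$ has just flipped $y$, so its next flip is a token flip. While any hub is fresh, the search takes a turn of gain 2. The next flip of the hub that makes this turn is again a token flip.

When no improving turn remains, the next flip of every hub is $x$ or $y$. Suppose it is $y$ for some hub, and take the lowest such hub. Its lower link is present, because links are inserted in increasing order, as shown next. Its lower neighbor is $H_0$ or a hub whose next flip is $x$. Turning that link is improving, a contradiction. So each turning loop ends with every hub waiting to flip $x$.

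**Inserting the links.** Suppose that exactly links $0,\dots,j-1$ are present. The hubs $H_i$ with $i\ge j$ have no upper link, so they still have the initial pattern.

Consider a missing link $i$. Inserting it upward makes the pattern of $H_{i+1}$ illegal, which lowers the second sum in (3) by at least $\frac34\varepsilon^4$. Inserting it as $H_{i+1}\to H_i$ lowers that sum by $\eta\varepsilon^4w_i\le\frac18\varepsilon^4$. All links contribute equally to the first sum, and $w_i$ increases with $i$.

The search therefore inserts $H_{j+1}\to H_j$. For $j\ge1$, this is the first $x$-flip of $H_j$. The invariant holds because $H_{j+1}$ has the initial pattern.

**Counting.** Consider the end of the turning loop that follows the insertion of the last link. Let $N_j$ be the number of $x$-flips of $H_j$ so far. This hub has completed $N_j$ half-cycles, so it has made $2N_j$ $y$-flips and $8N_j$ token flips.

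We have $N_k=0$. For $1\le j<k$, link $j$ was inserted once and turned $2N_{j+1}$ times. Hence $N_j=2N_{j+1}+1$, which gives $N_j=2^{k-j}-1$. Each token flip and each $y$-flip is a distinct turn, so the number of turns is at least

$$10\sum_{j=1}^kN_j=10(2^k-k-1).$$

No pair has been inserted twice, so the round-based insertion step makes the same choices. $\square$
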